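# Optimal Distributed Optimization on Every Asynchronous Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that minimize a strongly convex sum of smooth local functions and become available in an arbitrary order. For every order and every horizon, we determine exactly the smallest worst-case error that a deterministic method with unrestricted local computation can guarantee. An explicit primal-dual method comes arbitrarily close to it. For agents with identical constants, the cyclic order has the best rate of all fixed orders, and we compute that rate. We then show that a scalar recursion gives the optimal convergence exponent of every order up to a universal factor. An accelerated method attains this exponent with one outdated gradient per step and no advance knowledge of the delays. As a consequence, for ill-conditioned problems the running time is governed by the root mean square of the delays rather than by their maximum.

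## I. Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\ F(x)=\sum_{i=1}^n f_i(x),\tag{1}$$
where the function $f_i$ is known only to agent $i$. Agents differ in speed and availability, so most of the information that a method holds at any moment is out of date. We describe this by a *schedule* $i_1,\dots,i_K$, where $i_k$ is the agent that can be consulted at step $k$. The schedule may be the order in which workers answer a server, or the walk of a token on a graph. It need not be random, periodic or of bounded delay.

Our starting point is the FlexPD framework of Mansoori and Wei [1]. It ranges from one gradient step per dual update to exact minimization, and it saves work by reusing outdated information. They prove linear convergence, but leave open the best amount of computation per update and the extension to asynchronous operation. We take up the question behind both: *given an arbitrary pattern of updates, how fast can any method converge, and how much does local computation help?*

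### A. Related Work

Optimal orders of complexity are known for synchronous networks [2], [3]. Local steps accelerate certain methods [4], and their effect has recently been computed numerically for gradient tracking [5].

For arbitrary update orders, incremental aggregated gradient methods converge linearly [6], [7]. Some variants need no bound on the delays [8], or adapt their stepsizes to the observed delays [9]. These guarantees are not accelerated, and they are controlled by the most outdated agent. Accelerated asynchronous methods such as [10] assume random activations.

Lower bounds are known, up to constants, for one common delay [11] and in terms of the depth and size of a computation [12]. Woodworth and Srebro [13] showed that deterministic methods need order $n\sqrt\kappa\log(1/\varepsilon)$ gradient or proximal queries, where $\kappa$ is the condition number. For two functions, accelerated gradient sliding [14] evaluates each at its own optimal frequency. None of these results identifies the best rate of a given schedule.

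Exact minimax results are known for a single smooth function [15]–[18] and for a smooth function plus a proximal term [19]. They are the closest precedent for our first theorem. We borrow from [16], [17], [20] the idea of passing between methods and hard functions through semidefinite duality. We also use the resisting oracle of [21], Nesterov's averaging [22], and the idea of enclosing the solution in a shrinking quadratic region, as in geometric descent [23].

### B. Contributions

To our knowledge, the following results are new.

1. **The exact minimax error of every schedule** (Theorem III.7). It is the value of an explicit problem in $n+K$ scalar weights. There is no gap between the upper and lower bounds.
2. **A rate-optimal method that does not know the schedule** (Theorems III.10 and III.13). The optimal exponent is, up to a universal factor, the solution of the recursion (4). One outdated gradient per step attains it. Unless one agent holds more than half of the total smoothness, unlimited local computation and full foresight improve the exponent by at most a constant factor.
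3. **Explicit consequences** (Section IV). We obtain the exact rate of the best fixed order, a root-mean-square law for delays, and the region of sufficient per-agent gradient budgets.

Section II introduces the model and two algorithms. Section III analyzes them and proves the lower bounds. Section IV evaluates the results on particular schedules, and Section V concludes.

**Notations:** Norms are Euclidean, and a prime denotes transposition. The all-ones vector is $\mathbf 1$ and the $j$th unit vector is $e_j$. For $y=(y_1,\dots,y_n)$ with $y_i\in\mathbb R^d$ and a symmetric $n\times n$ matrix $M$, we write $\|y\|_M^2=\sum_{i,j}M_{ij}\langle y_i,y_j\rangle$. We set $\psi(u)=\sinh^2u$. This function is even and convex, and $\psi(tu)\le t^2\psi(u)$ for $0\le t\le1$.

## II. Algorithm Development

We work under two assumptions throughout.

**Assumption 1.** There are $n\ge2$ agents. Each $f_i$ is $m_i$-strongly convex with $L_i$-Lipschitz gradient, where $0\le m_i<L_i$ are known and $\mu=\sum_im_i>0$.

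Put
$$h_i(x)=f_i(x)-\tfrac{m_i}2\|x\|^2,\qquad \ell_i=L_i-m_i,\qquad \Lambda=\sum_i\ell_i,\qquad\Gamma=\Lambda+2\mu .$$
Then $h_i$ is convex with $\ell_i$-Lipschitz gradient. Let $x^*$ solve (1) and let $y_i^*=\nabla h_i(x^*)$. The optimality condition reads
$$x^*=x(y^*),\qquad\text{where }\ x(y)=-\frac1\mu\sum_iy_i .$$

**Assumption 2.** Methods are deterministic and obtain information as follows.

- At step $0$, every agent reports $h_i(0)$ and $\nabla h_i(0)$.
- At step $k=1,\dots,K$, where $K\ge1$, the method may send any number of adaptive queries to agent $j=i_k$.
- A query is a pair $(p,\alpha)$ with $p\in\mathbb R^d$ and $\alpha>-1/\ell_j$. Its answer is the unique solution $x$ of $x+\alpha\nabla h_j(x)=p$, together with $h_j(x)$ and $\nabla h_j(x)$.
- After step $K$ the method outputs a point $\hat x$.

A method may use the whole schedule and all earlier answers. Its total number of queries has a finite bound that does not depend on the functions or on $d$.

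A query with $\alpha=0$ is a gradient evaluation. In general, a query minimizes the smooth strongly convex function $\frac12\|x-p\|^2+\alpha h_j(x)$, so it is the limit of many local gradient steps. A *gradient method* makes one query per step, with $\alpha=0$. These two regimes are the analogues of the two extremes in [1].

The *minimax error* $R$ of a schedule is the infimum of the numbers $\varepsilon$ for which some method guarantees
$$\mu\|\hat x-x^*\|\le\varepsilon\|\nabla F(0)\|$$
in every dimension and for all functions satisfying Assumption 1. The same infimum over gradient methods is denoted by $R_{\rm grad}$. Clearly $R\le R_{\rm grad}$.

Our first algorithm, Asy-M, uses local minimization. Its parameters are positive weight vectors $w^0,\dots,w^K\in\mathbb R^n$. Define
$$P_k=\sum_i\ell_iw_i^k,\qquad Q_k=\sum_i\frac{\ell_i}{w_i^k},\qquad M_k=\operatorname{diag}\Big(\frac{w_i^k}{\ell_i}\Big)+\frac{w^k\mathbf 1'+\mathbf 1(w^k)'}{2\mu}.\tag{2}$$
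The weights are *admissible* if $w^k-w^{k-1}$ is a nonnegative multiple of $e_{i_k}$ for $k\ge1$, and $P_kQ_k<\Gamma^2$ for all $k$. Thus only the active agent may raise its weight, and the weights may not spread too far apart. Weights that all equal one are admissible. The *value* of admissible weights is
$$V(w)=2\mu\sqrt{\frac{P_0\,Q_K}{(\Gamma^2-P_0Q_0)(\Gamma^2-P_KQ_K)}}.\tag{3}$$

**Algorithm 1: Asy-M**

*Initialization:* set $x_i=0$, $g_i=\nabla h_i(0)$ and $y_i^0=g_i-(M_0^{-1}w^0)_i\nabla F(0)/(2\mu)$ for all $i$.

*For* $k=1,\dots,K$, with $j=i_k$ and $y=y^{k-1}$:

1. Compute
$$v=\frac{M_{k-1}^{-1}e_j}{(M_{k-1}^{-1})_{jj}},\qquad \alpha=\frac{v'(M_{k-1}+M_k)v}{w_j^k}-\frac1{\ell_j},$$
$$p=x(y)+\alpha y_j+\frac{w_j^{k-1}}{w_j^k}\Big(x_j-x(y)+\frac{y_j-g_j}{\ell_j}\Big).$$
2. Replace $x_j$ by the answer to the query $(p,\alpha)$, and set $g_j=\nabla h_j(x_j)$.
3. Set $y_i^k=y_i+v_i(g_j-y_j)$ for all $i$.

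*Output* $\hat x=x(y^K)$.

The best weights depend on the whole schedule. Our second algorithm, Asy-G, needs neither this foresight nor local minimization. When an agent becomes active, it returns the gradient at the point it was last given and receives a new point.

Let $\mathcal T_i=\{0\}\cup\{k:i_k=i\}$. Let $\pi_i(k)$ and $\tau_i(k)$ be the largest and second largest elements of $\mathcal T_i\cap[0,k]$, with $\tau_i(k)=0$ if there is only one. After step $k$, the latest gradient of agent $i$ was evaluated at iterate $\tau_i(k)$, and the agent is working on iterate $\pi_i(k)$.

The *clock* of the schedule is the nondecreasing sequence defined by $s_0=0$ and
$$\sum_{i=1}^n\ell_i\sinh^2\big(s_k-s_{\tau_i(k)}\big)=\mu,\qquad k\ge1.\tag{4}$$
The value $s_k$ depends only on $i_1,\dots,i_k$.

Let $\mathcal S_k$ be the list of the $2n$ pairs $(i,\tau_i(k))$ and $(i,\pi_i(k))$, with repetitions kept. With $j=i_k$, it arises from $\mathcal S_{k-1}$ by deleting $(j,\tau_j(k-1))$ and adding $(j,k)$. Let $\mathcal S_k^-$ be the list of the other $2n-1$ pairs. Finally, set
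$$A_k=e^{2s_k/3},\qquad \eta_k=2\mu A_k-\sum_{(i,t)\in\mathcal S_k}\frac{\ell_i(A_k-A_t)^2}{A_t},$$
$$D_{k,t}(z)=A_k(x^k-z)-A_t(x^t-z).$$

**Algorithm 2: Asy-G**

*Initialization:* set $x^0=z^0=0$ and $g_i=\nabla h_i(0)$. Every agent holds $x^0$.

*For* $k=1,2,\dots$, with $j=i_k$ and $\tau=\tau_j(k-1)$:

1. Receive $\nabla h_j(x^{\tau_j(k)})$. Let $\Delta$ be this vector minus $g_j$, and add $\Delta$ to $g_j$.
2. Compute $s_k$ from (4). Put $a=A_k-A_{k-1}$ and $\omega=A_{k-1}-A_\tau$.
3. Let $z^k$ be the solution $z$ of the linear equation
$$a\Big(\mu z+\sum_ig_i+\sum_{(i,t)\in\mathcal S_k^-}\frac{\ell_i}{A_t}D_{k-1,t}(z)\Big)=\omega\Big(\frac{\ell_j}{A_\tau}D_{k-1,\tau}(z)-\Delta\Big)-\eta_{k-1}(z-z^{k-1}).\tag{5}$$
4. Set $x^k=(A_{k-1}x^{k-1}+az^k)/A_k$ and send it to agent $j$.

The estimate after step $k$ is $z^k$.

**Remark 1 (Implementation).** Equation (4) is quadratic in $e^{2s_k}$, and the coefficient of $z$ in (5) is a scalar. All sums in Asy-G can be kept as running sums, so a step takes $O(d)$ operations besides the gradient evaluation. In Asy-M, for $i\ne j$,
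$$v_i=-\frac{\ell_i}{2\mu}\Big(\mathbf 1'v+\frac{v'w^{k-1}}{w_i^{k-1}}\Big).$$
An inactive agent has a constant weight, so it can recover the updates of $y_i$ that it missed from two running sums. Both methods can therefore be run by a server, or by a token that carries $O(1)$ vectors along a walk on a graph.

## III. Convergence Analysis

Section III-A bounds the error of Asy-M, and Section III-B shows that the bound is exact. Sections III-C and III-D give the upper and lower bounds for Asy-G. We begin with two lemmas about the objects in (2) and (4).

**Lemma III.1.** *For a positive vector $w$, define $P,Q,M$ as in (2). Then $PQ\ge\Lambda^2$, and $M\succ0$ if and only if $PQ<\Gamma^2$. In that case*
$$w'M^{-1}w=\frac{4\mu^2P}{\Gamma^2-PQ},\qquad \mathbf 1'M^{-1}\mathbf 1=\frac{4\mu^2Q}{\Gamma^2-PQ}.$$

*Proof.* Let $a_i=\sqrt{\ell_iw_i}$ and $b_i=\sqrt{\ell_i/w_i}$. Then $\|a\|^2=P$, $\|b\|^2=Q$ and $a'b=\Lambda$, so $PQ\ge\Lambda^2$. The matrix $M$ is congruent to $I+(ab'+ba')/(2\mu)$, whose smallest eigenvalue is $(\Gamma-\sqrt{PQ})/(2\mu)$.

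Let $\ell=(\ell_i)_i$ and $q=(\ell_i/w_i)_i$. Multiplying out gives $2\mu M\ell=\Gamma w+P\mathbf 1$ and $2\mu Mq=Qw+\Gamma\mathbf 1$. Hence
$$M^{-1}w=\frac{2\mu(\Gamma\ell-Pq)}{\Gamma^2-PQ},\qquad M^{-1}\mathbf 1=\frac{2\mu(\Gamma q-Q\ell)}{\Gamma^2-PQ}.$$
Take inner products with $w$ and $\mathbf 1$, and use $\Gamma-\Lambda=2\mu$. ∎

In particular, admissible weights make Asy-M well defined, give $\alpha>-1/\ell_j$, and satisfy
$$V(w)^2=\frac{(w^0)'M_0^{-1}w^0}{4\mu^2}\cdot\mathbf 1'M_K^{-1}\mathbf 1.\tag{6}$$

**Lemma III.2.** *The clock is well defined. If $0=\tilde s_0\le\tilde s_1\le\cdots$ and $\sum_i\ell_i\psi(\tilde s_k-\tilde s_{\tau_i(k)})\le\mu$ for all $k$, then $\tilde s_k\le s_k$ for all $k$.*

*Proof.* We have $\tau_i(k-1)\le\tau_i(k)\le k-1$. So $s\mapsto\sum_i\ell_i\psi(s-s_{\tau_i(k)})$ is at most $\mu$ at $s_{k-1}$ and increases strictly to infinity from there. This determines $s_k$.

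If $k$ were the first index with $\tilde s_k>s_k$, then $\tilde s_k-\tilde s_{\tau_i(k)}>s_k-s_{\tau_i(k)}\ge0$ for all $i$. By (4), this would violate the hypothesis. ∎

### A. Convergence Analysis of Asy-M

We show that $y^k$ is the center of an ellipsoid that contains $y^*$. Lemma III.3 proves the inclusion, and Lemma III.4 controls the size of the ellipsoid.

Let $x_i^k,g_i^k$ be the values of $x_i,g_i$ after step $k$, and define
$$r_i^k(y)=x_i^k-x(y)+\frac{y_i-g_i^k}{\ell_i}.$$
With $j=i_k$, define quadratic functions by
$$\Psi_0(y)=\sum_iw_i^0\big\langle y_i-g_i^0,\,r_i^0(y)\big\rangle,$$
$$\Psi_k(y)=\Psi_{k-1}(y)+\big\langle y_j-g_j^k,\ w_j^kr_j^k(y)-w_j^{k-1}r_j^{k-1}(y)\big\rangle.\tag{7}$$
The quadratic part of $\Psi_k$ is $\sum_iw_i^k\langle y_i,\,y_i/\ell_i-x(y)\rangle=\|y\|_{M_k}^2$.

**Lemma III.3.** *For every $k$, $\Psi_k(y^*)\le0$.*

*Proof.* The conjugate $h_i^c$ of $h_i$ is $1/\ell_i$-strongly convex. Therefore
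$$B_i(g)=h_i^c(g)-h_i^c(y_i^*)-\langle x^*,g-y_i^*\rangle-\frac{\|g-y_i^*\|^2}{2\ell_i}$$
is convex and nonnegative, and it vanishes at $y_i^*$. The vector $r_i^k(y^*)$ is a subgradient of $B_i$ at $g_i^k$, so
$$Z_i^k:=B_i(g_i^k)+\langle y_i^*-g_i^k,\,r_i^k(y^*)\rangle\le0.$$
It suffices to show that $\sum_iw_i^kZ_i^k-\Psi_k(y^*)\ge0$. At $k=0$ this difference is $\sum_iw_i^0B_i(g_i^0)\ge0$. At step $k$ it changes by
$$w_j^kB_j(g_j^k)-w_j^{k-1}\Big(B_j(g_j^{k-1})+\big\langle g_j^k-g_j^{k-1},\,r_j^{k-1}(y^*)\big\rangle\Big).$$
By convexity, this is at least $(w_j^k-w_j^{k-1})B_j(g_j^k)\ge0$. ∎

**Lemma III.4.** *The point $y^k$ minimizes $\Psi_k$, and*
$$\Psi_k(y^k)\ge-\frac{(w^0)'M_0^{-1}w^0}{4\mu^2}\|\nabla F(0)\|^2.$$

*Proof.* With $u=y-g^0$ we have
$$\Psi_0(y)=\|u\|^2_{M_0}+\frac1\mu\Big\langle\sum_iw_i^0u_i,\nabla F(0)\Big\rangle.$$
Minimizing over $u$ proves the case $k=0$.

Assume the claim for $k-1$. Write $y=y^{k-1}$, $\xi=g_j^k-y_j$ and $\beta=\mathbf 1'v/\mu+1/\ell_j$. Since $v_j=1$,
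$$y_j^k=g_j^k,\qquad M_{k-1}v=(v'M_{k-1}v)e_j,\qquad v'(M_k-M_{k-1})v=(w_j^k-w_j^{k-1})\beta.$$
The first two identities show that $\nabla\Psi_k(y^k)$ vanishes outside block $j$, where it equals
$$2(v'M_{k-1}v)\xi+w_j^kr_j^k(y^k)-w_j^{k-1}r_j^{k-1}(y^k).$$
We have $r_j^k(y^k)=x_j^k-x(y)+(\beta-1/\ell_j)\xi$ and $r_j^{k-1}(y^k)=r_j^{k-1}(y)+\beta\xi$. By the third identity, block $j$ becomes
$$w_j^k\big(x_j^k-x(y)+\alpha\xi\big)-w_j^{k-1}r_j^{k-1}(y)=w_j^k\big(x_j^k+\alpha g_j^k-p\big)=0.$$
As $M_k\succ0$, the point $y^k$ minimizes $\Psi_k$. The last term of (7) vanishes at $y^k$, so $\Psi_k(y^k)=\Psi_{k-1}(y^k)\ge\Psi_{k-1}(y^{k-1})$. ∎

**Theorem III.5.** *With admissible weights, Asy-M guarantees $\mu\|\hat x-x^*\|\le V(w)\|\nabla F(0)\|$.*

*Proof.* The Cauchy–Schwarz inequality gives
$$\mu^2\|\hat x-x^*\|^2=\Big\|\sum_i(y_i^*-y_i^K)\Big\|^2\le(\mathbf 1'M_K^{-1}\mathbf 1)\,\|y^*-y^K\|_{M_K}^2.$$
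The last factor equals $\Psi_K(y^*)-\Psi_K(y^K)$. Now apply Lemmas III.3 and III.4, and then (6). ∎

### B. Exact Optimality of Asy-M

Let $V_*$ be the infimum of $V(w)$ over admissible weights. Lemma III.6 obtains a configuration of vectors by duality, and Theorem III.7 turns it into a hard instance.

We use the conic duality theorem [24]: if a semidefinite program is strictly feasible and has finite value, then its dual attains the same value.

**Lemma III.6.** *Let $E_0,\dots,E_K$ be mutually orthogonal spaces of dimension $n+1$. There are vectors $G\in E_0$ and $u_{k,i}\in E_k$ such that $\|G\|\le1$, $\|\sum_iu_{K,i}\|\ge V_*$, and*
$$\sum_{k\ge t}\Big(\langle u_{k,i},\bar x\rangle-\frac{\|u_{k,i}\|^2}{\ell_i}\Big)\ge0\qquad\text{for all }i\text{ and }t\in\mathcal T_i,\tag{8}$$
*where $\bar x=-\big(G+\sum_{k,i}u_{k,i}\big)/\mu$.*

*Proof.* Maximize $\|\sum_iu_{K,i}\|^2$ subject to (8) and $\|G\|^2\le1$. This is a semidefinite program in the $K+1$ Gram matrices of the vectors in the spaces $E_k$. It is feasible, since all vectors may be zero.

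Give (8) the multipliers $\xi_{i,t}\ge0$ and the norm constraint the multiplier $\nu\ge0$. Put $w_i^k=\sum_{t\in\mathcal T_i,\,t\le k}\xi_{i,t}$ and $u_k=(u_{k,i})_i$. The Lagrangian is
$$\nu-\nu\|G\|^2-\frac1\mu\Big\langle G,\sum_iw_i^0u_{0,i}\Big\rangle-\sum_{k=0}^K\|u_k\|^2_{M_k}+\Big\|\sum_iu_{K,i}\Big\|^2.$$
The dual program therefore minimizes $\nu$ subject to
$$\begin{pmatrix}\nu&(w^0)'/(2\mu)\\ w^0/(2\mu)&M_0\end{pmatrix}\succeq0,\qquad M_k\succeq0\quad(0<k<K),\qquad M_K\succeq\mathbf 1\mathbf 1'.\tag{9}$$
It is strictly feasible: take all $\xi_{i,0}$ equal and large, the other $\xi_{i,t}$ small and positive, and then $\nu$ large. Hence the maximum is attained and equals the infimum of $\nu$ over the strictly feasible points of (9).

At any such point, the weights are admissible by Lemma III.1. Schur complements give $\nu>(w^0)'M_0^{-1}w^0/(4\mu^2)$ and $\mathbf 1'M_K^{-1}\mathbf 1<1$. By (6), $\nu>V(w)^2\ge V_*^2$. ∎

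**Theorem III.7 (Exact minimax error).** *For every schedule,*
$$R=\inf_{w\ \mathrm{admissible}}\ 2\mu\sqrt{\frac{P_0\,Q_K}{(\Gamma^2-P_0Q_0)(\Gamma^2-P_KQ_K)}}.$$

*Proof.* Theorem III.5 gives $R\le V_*$. For the converse, take the vectors of Lemma III.6. Define
$$v_{i,t}=\sum_{k<t}u_{k,i},\qquad C_i=\operatorname{conv}\{v_{i,t}:t\in\mathcal T_i\cup\{K+1\}\},$$
$$h_i(x)=\frac{\langle G,x\rangle}n+\max_{v\in C_i}\Big(\langle v,x\rangle-\frac{\|v\|^2}{2\ell_i}\Big).$$
The function $h_i$ is convex. Its gradient is $G/n+\operatorname{proj}_{C_i}(\ell_ix)$, which is $\ell_i$-Lipschitz. Since $0=v_{i,0}\in C_i$, we have $h_i(0)=0$, $\nabla h_i(0)=G/n$ and $\nabla F(0)=G$.

By orthogonality, (8) says that
$$\langle\ell_i\bar x-v_{i,K+1},\ v_{i,K+1}-v_{i,t}\rangle\ge0\qquad(t\in\mathcal T_i).$$
Thus $\operatorname{proj}_{C_i}(\ell_i\bar x)=v_{i,K+1}$. It follows that $\nabla F(\bar x)=0$, that is, $x^*=\bar x$.

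Next fix a step $k\ge1$ and let $j=i_k$. Define $h^{(k)}$ like $h_j$, but with $C_j$ replaced by
$$C^{(k)}=\operatorname{conv}\{v_{j,t}:t\in\mathcal T_j,\ t\le k\}.$$
This function involves only $E_0,\dots,E_{k-1}$. Suppose that $x$ is orthogonal to $E_k,\dots,E_K$. The orthogonal projection that removes these spaces fixes $x$ and maps $C_j$ into its subset $C^{(k)}$. Hence the point of $C_j$ nearest to $\ell_jx$ lies in $C^{(k)}$. So $h_j$ and $h^{(k)}$ have the same value and gradient at $x$.

Now take a method that makes at most $N$ queries, and let $d\ge N+1+(K+1)(n+1)$. We embed the spaces $E_k$ isometrically in $\mathbb R^d$ while the method runs. Embed $E_0$ first. Answer the queries of step $k$ using $h^{(k)}$. Then embed $E_k$ orthogonally to the earlier spaces and to all vectors $p$ queried so far. For $k=K$, make it orthogonal to $\hat x$ as well.

An answer at step $k$ satisfies $x=p-\alpha\nabla h^{(k)}(x)\in p+E_0+\dots+E_{k-1}$. It is therefore orthogonal to $E_k,\dots,E_K$, and so it is also the correct answer for $h_j$. The run is thus a true run on the final instance. Since $\hat x\perp E_K$,
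$$\mu\|\hat x-x^*\|\ge\Big\|\sum_iu_{K,i}\Big\|\ge V_*,\qquad\text{while}\qquad\|\nabla F(0)\|\le1.\qquad∎$$

Nearly optimal weights can be computed from (9), which involves only the schedule and the constants $\ell_i,\mu$.

### C. Convergence Analysis of Asy-G

Lemma III.8 shows that the algorithm is well defined, and Lemma III.9 provides a Lyapunov function. We keep the notation $j,\tau,a,\omega,\Delta$ of step $k$ and put
$$b=\sum_{(i,t)\in\mathcal S_k^-}\frac{\ell_i}{A_t}\Big(a(A_{k-1}-A_t)+\frac{a^2}2\Big).$$
The definition of $\eta_k$ gives
$$\eta_k=\eta_{k-1}+\frac{\ell_j\omega^2}{A_\tau}+2a\mu-2b.\tag{10}$$

**Lemma III.8.** *We have $\eta_k\ge\mu A_k$, and (5) has a unique solution.*

*Proof.* For $(i,t)\in\mathcal S_k$,
$$\frac{(A_k-A_t)^2}{A_kA_t}=4\psi\Big(\frac{s_k-s_t}3\Big)\le\frac49\psi\big(s_k-s_{\tau_i(k)}\big).$$
Each agent has two pairs in $\mathcal S_k$, so (4) gives $\eta_k\ge(2-\frac89)\mu A_k$.

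Move all terms of (5) to the left. The coefficient of $z$ is then at least $\eta_{k-1}+\ell_j\omega^2/A_\tau+a\mu-b$. By (10), this is at least $(\eta_{k-1}+\eta_k)/2>0$. ∎

Let $\tilde h_i(x)=h_i(x)-h_i(x^*)-\langle y_i^*,x-x^*\rangle$, and write $D_{k,t}$ for $D_{k,t}(x^*)$. Define
$$U_k=\sum_i\Big(A_{\tau_i(k)}\tilde h_i(x^{\tau_i(k)})+\big\langle\nabla\tilde h_i(x^{\tau_i(k)}),D_{k,\tau_i(k)}\big\rangle\Big),$$
$$W_k=\sum_{(i,t)\in\mathcal S_k}\frac{\ell_i}{2A_t}\|D_{k,t}\|^2.$$
Since $\tilde h_i\ge\|\nabla\tilde h_i\|^2/(2\ell_i)$, completing the square shows that $U_k+W_k\ge0$.

**Lemma III.9.** *The sequence $U_k+W_k+\frac{\eta_k}2\|z^k-x^*\|^2$ is nonincreasing.*

*Proof.* Write $z=z^k$, $e=z-x^*$ and $\pi=\tau_j(k)$. For $t\le k-1$,
$$D_{k,t}=D_{k-1,t}+ae,\qquad D_{k-1,t}=D_{k-1,t}(z)+(A_{k-1}-A_t)e.\tag{11}$$
Smoothness and convexity give
$$\tilde h_j(x^\pi)\le\tilde h_j(x^\tau)+\langle\nabla\tilde h_j(x^\pi),x^\pi-x^\tau\rangle-\frac{\|\Delta\|^2}{2\ell_j},$$
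$$\tilde h_j(x^\pi)\le\langle\nabla\tilde h_j(x^\pi),x^\pi-x^*\rangle.$$
Adding these with weights $A_\tau$ and $A_\pi-A_\tau$ yields
$$A_\pi\tilde h_j(x^\pi)-A_\tau\tilde h_j(x^\tau)\le\langle\nabla\tilde h_j(x^\pi),D_{\pi,\tau}\rangle-\frac{A_\tau\|\Delta\|^2}{2\ell_j}.$$
Also $D_{k-1,\pi}+D_{\pi,\tau}=D_{k-1,\tau}$ and $\sum_i\nabla\tilde h_i(x^{\tau_i(k)})=\sum_ig_i+\mu x^*$. Therefore
$$U_k-U_{k-1}\le\langle\Delta,D_{k-1,\tau}\rangle-\frac{A_\tau\|\Delta\|^2}{2\ell_j}+a\Big\langle\mu z+\sum_ig_i,\,e\Big\rangle-a\mu\|e\|^2.$$
From (11) and $D_{k,k}=0$,
$$W_k-W_{k-1}=-\frac{\ell_j}{2A_\tau}\|D_{k-1,\tau}\|^2+a\Big\langle\sum_{(i,t)\in\mathcal S_k^-}\frac{\ell_i}{A_t}D_{k-1,t}(z),\,e\Big\rangle+b\|e\|^2.$$

Put $q=D_{k-1,\tau}(z)-A_\tau\Delta/\ell_j$, so that $q+\omega e=D_{k-1,\tau}-A_\tau\Delta/\ell_j$. Add the last two displays and use (5). The change in $U_k+W_k$ is at most
$$-\frac{\ell_j}{2A_\tau}\|q+\omega e\|^2+\frac{\ell_j\omega}{A_\tau}\langle q,e\rangle-\eta_{k-1}\langle z-z^{k-1},e\rangle+(b-a\mu)\|e\|^2.$$
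The first two terms sum to at most $-\ell_j\omega^2\|e\|^2/(2A_\tau)$. The third is at most $\frac{\eta_{k-1}}2(\|z^{k-1}-x^*\|^2-\|e\|^2)$. By (10), the total is at most $\frac{\eta_{k-1}}2\|z^{k-1}-x^*\|^2-\frac{\eta_k}2\|e\|^2$. ∎

**Theorem III.10.** *On every schedule and at every step, Asy-G satisfies*
$$\mu\|z^k-x^*\|\le\sqrt2\,e^{-s_k/3}\,\|\nabla F(0)\|.$$

*Proof.* The initial value of the Lyapunov function is
$$\sum_i\tilde h_i(0)+\mu\|x^*\|^2=\sum_i\big(h_i(0)-h_i(x^*)\big)\le\|\nabla F(0)\|\,\|x^*\|\le\frac{\|\nabla F(0)\|^2}\mu.$$
By Lemma III.8, its value at step $k$ is at least $\frac{\mu A_k}2\|z^k-x^*\|^2$. Lemma III.9 completes the proof. ∎

### D. Optimality of Asy-G

It remains to compare the exact formula with the clock. Lemma III.11 expresses the progress of the weights through the motion of their center. Lemma III.12 shows that this center cannot move much farther than the clock.

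For admissible weights, put
$$b_i^k=\tfrac12\log w_i^k,\qquad c_k=\tfrac14\log\frac{P_k}{Q_k},\qquad\rho=\frac{\Lambda}{2(\Lambda+\mu)}.$$
Note that $\rho\ge1/4$ whenever $\Lambda\ge\mu$.

**Lemma III.11.** *We have $V(w)\ge\rho\,e^{-(c_K-c_0)}$, and for every $k$,*
$$\sum_i\ell_i\psi(b_i^k-c_k)\le\mu.\tag{12}$$

*Proof.* From $P_kQ_k\ge\Lambda^2$ we get $P_0\ge\Lambda e^{2c_0}$, $Q_K\ge\Lambda e^{-2c_K}$ and $\Gamma^2-P_kQ_k\le4\mu(\Lambda+\mu)$. Substituting these in (3) proves the first claim. The second follows from $\cosh2u=1+2\psi(u)$ and
$$\sum_i\ell_i\cosh\big(2(b_i^k-c_k)\big)=\sqrt{P_kQ_k}<\Lambda+2\mu.\qquad∎$$

**Lemma III.12.** *If $\max_i\ell_i\le\Lambda/2$, then $c_K-c_0\le77s_K$.*

*Proof.* Let $\bar c_k=\max_{t\le k}c_t$, $\gamma_k=\bar c_k-\bar c_{k-1}$ and $S=\sum_k\gamma_k$, so that $S\ge c_K-c_0$. If $\gamma_k>0$, then $[\bar c_{k-1},\bar c_k]\subseteq[c_{k-1},c_k]$. Only the weight of agent $i_k$ changes at step $k$. For such $k$, (12) and convexity therefore give
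$$\sum_{i\ne i_k}\ell_i\psi(u-b_i^k)\le\mu\qquad\text{for }u\in[\bar c_{k-1},\bar c_k].\tag{13}$$
For any interval $I$ and any $b$, the mean of $|u-b|$ over $I$ is at least $|I|/4$. By Jensen's inequality,
$$\int_I\psi(u-b)\,du\ge|I|\,\psi(|I|/4).\tag{14}$$

For each agent $i$, divide the steps into blocks. Every step at which $i$ is active is a block, and so is every maximal run of other steps. The length of a block $B$ is $|B|=\sum_{k\in B}\gamma_k$. We claim that
$$\sum_i\ell_i\sum_{B\text{ of }i}|B|\,\psi(|B|/4)\le2\mu S.\tag{15}$$
The weight of an agent is constant along each of its runs. Integrating (13), summing over $k$ and applying (14) to each run bounds the contribution of the runs by $\mu S$. For a single step $k$, (13) and (14) give $(\Lambda-\ell_{i_k})\gamma_k\psi(\gamma_k/4)\le\mu\gamma_k$. Since $\ell_{i_k}\le\Lambda-\ell_{i_k}$, the active steps also contribute at most $\mu S$. This proves (15).

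Let $\mathrm{age}_i(k)=\bar c_k-\bar c_{\tau_i(k)}$. The steps in $(\tau_i(k),k]$ lie in the block containing $k$ and at most two preceding blocks. So $\mathrm{age}_i(k)$ is at most three times the largest of these lengths. Each block belongs to at most three such groups. Hence (15) implies
$$\sum_k\gamma_k\sum_i\ell_i\psi\big(\mathrm{age}_i(k)/12\big)\le6\mu S.$$

Call $k$ *good* if the inner sum is at most $16\mu$. The good steps have total length at least $5S/8$. Define
$$\tilde s_k=\frac1{48}\sum_{t\le k,\ t\text{ good}}\gamma_t .$$
At a good step,
$$\sum_i\ell_i\psi(\tilde s_k-\tilde s_{\tau_i(k)})\le\sum_i\ell_i\psi\big(\mathrm{age}_i(k)/48\big)\le\mu.$$
At any other step $\tilde s_k=\tilde s_{k-1}$, and the bound $\mu$ carries over from step $k-1$ because each $\tau_i$ is nondecreasing. Lemma III.2 now gives $s_K\ge\tilde s_K\ge5S/384\ge S/77$. ∎

**Theorem III.13 (Optimal exponent).** *For every schedule,*
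$$\rho\,e^{-77s_K}\le R_{\rm grad}\le\sqrt2\,e^{-s_K/3}.$$
*If $\max_i\ell_i\le\Lambda/2$, the same bounds hold for $R$.*

*Proof.* The upper bounds follow from Theorem III.10. The lower bound on $R$ follows from Theorem III.7 and Lemmas III.11 and III.12.

For $R_{\rm grad}$, split each agent into two agents with constants $m_i/2$ and $L_i/2$. Replace each step by two consecutive steps, one for each half. This preserves $\Lambda$ and $\mu$, and the hypothesis of Lemma III.12 now holds. A gradient query to an original agent can be answered by querying its two halves. Thus $R_{\rm grad}\ge\rho\,e^{-77\hat s_{2K}}$, where $\hat s$ is the clock of the new schedule.

At step $2k$, both halves of agent $i$ have $\tau$-value at most $2\tau_i(k)$. So the sequence $\hat s_{2k}$ satisfies the hypothesis of Lemma III.2 for the original schedule, and $\hat s_{2K}\le s_K$. ∎

**Remark 2.** The condition $\max_i\ell_i\le\Lambda/2$ holds whenever all agents share the same $m$ and $L$, as in [1]. In that case, on every schedule, exact local minimization improves the optimal exponent by at most a universal factor over one outdated gradient. We have not optimized the constants $77$ and $1/3$.

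**Remark 3 (Scope).** The lower bounds concern deterministic methods in high dimension, and the hard instance depends on the schedule. Sampling agents at random, independently of the instance, can be faster in expectation [13]. The model also makes all earlier answers available at every step, as a server or a token does. Restricting communication further preserves the lower bounds, but they may then cease to be tight.

## IV. Rates on Particular Schedules

We first ask which order is best when the agents have the same constants.

**Corollary IV.1.** *Let $m_i=m$ and $L_i=L$ for all $i$, and put $\kappa=L/m$. Let $\sigma>0$ solve*
$$\frac{\sinh(n\sigma)}{n\sinh\sigma}=\frac{\kappa+1}{\kappa-1}.\tag{16}$$
*Every schedule of length $K$ has $R\ge C(n,\kappa)e^{-\sigma K}$, for a constant $C(n,\kappa)>0$. The cyclic schedule has $R^{1/K}\to e^{-\sigma}$ as $K\to\infty$.*

*Proof.* Put $\ell=L-m$ and
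$$\phi(u)=\sum_{r,t=1}^n\cosh\big(2(r-t)u\big)=\frac{\sinh^2(nu)}{\sinh^2u}.$$
This function increases from $n^2$ to infinity on $(0,\infty)$, and (16) says that $\phi(\sigma)=\Gamma^2/\ell^2$.

For the cyclic schedule, fix $0<u<\sigma$. Take $w_i^0=e^{2u(i-n)}$, and give the active agent the weight $e^{2uk}$ at step $k$. Then $P_kQ_k=\ell^2\phi(u)<\Gamma^2$ and $Q_K=e^{-2uK}Q_0$. So $V(w)$ is a constant times $e^{-uK}$. Letting $u\uparrow\sigma$ gives $\limsup R^{1/K}\le e^{-\sigma}$.

Now take any schedule and any admissible weights. Sort the $b_i^k$ as $b_{(1)}^k\ge\dots\ge b_{(n)}^k$. Only one entry changes per step, so $b_{(r+1)}^{k+1}\le b_{(r)}^k$. By (12), $|b_i^k-c_k|\le\beta:=\operatorname{arsinh}\sqrt{\mu/\ell}$. Hence, for $r<n$,
$$\frac1K\sum_{k=0}^{K-1}\big(b_{(r)}^k-b_{(r+1)}^k\big)\ge\frac{b_{(r+1)}^K-b_{(r+1)}^0}K\ge u:=\frac{c_K-c_0-2\beta}K.$$
If $u>0$, average the identity
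$$P_kQ_k=\ell^2\sum_{r,t}\cosh\big(2(b_{(r)}^k-b_{(t)}^k)\big)$$
over $k<K$. Jensen's inequality gives $\ell^2\phi(u)\le\Gamma^2$. So $u\le\sigma$ in all cases. Lemma III.11 and Theorem III.7 yield $R\ge\rho\,e^{-2\beta}e^{-\sigma K}$. ∎

For $n=2$, equation (16) gives $e^{-\sigma}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This is the known contraction factor of one optimally tuned reflection in Peaceman–Rachford splitting [25]. For fixed $n$, letting $\varepsilon\to0$ and then $\kappa\to\infty$, the best fixed order needs
$$(1+o(1))\sqrt{\frac{(n^2-1)\kappa}{12}}\,\log\frac1\varepsilon$$
steps. For fixed orders, this supplies the sharp constant in the $n\sqrt\kappa$ law of [13].

We next consider agents of different speeds. For a positive vector $\delta$, let $\lambda(\delta)>0$ solve $\sum_i\ell_i\psi(\lambda\delta_i)=\mu$, and put $H(\delta)=(\sum_i\ell_i\delta_i^2/\mu)^{1/2}$. Since $\sinh u\ge u$ for $u\ge0$ and $\sinh u\le1.2u$ on $[0,1]$,
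$$H(\delta)\le\frac1{\lambda(\delta)}\le\max\Big\{1.2H(\delta),\ \max_i\delta_i\Big\}.\tag{17}$$
If every $\ell_i\ge\mu$, then $\max_i\delta_i\le H(\delta)$, so the two bounds agree within a factor $1.2$.

**Corollary IV.2.**

*(a) Suppose the steps occur at times $0=\theta_0\le\theta_1\le\dots\le\theta_K$, and agent $i$ is never inactive for longer than $\delta_i$ during $[0,\theta_K]$. Then $s_K\ge\lambda(\delta)\theta_K/2$.*

*(b) Suppose agent $i$ occurs at most $N_i$ times in the schedule. Then $s_K\le2\lambda(\delta)$, where $\delta_i=1/(N_i+1)$.*

*Proof.* (a) We have $\theta_k-\theta_{\tau_i(k)}\le2\delta_i$. Apply Lemma III.2 to $\tilde s_k=\lambda(\delta)\theta_k/2$.

(b) The clock values at the activations of agent $i$ cut $[0,s_K]$ into $N_i+1$ intervals of lengths $u_r\ge0$, where we pad with empty intervals if necessary. If $t\in\mathcal T_i$ is the last element before $k$, then $\tau_i(k)\le t$. Two applications of Jensen's inequality therefore give
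$$\sum_k(s_k-s_{k-1})\psi(s_k-s_{\tau_i(k)})\ge\sum_r\int_0^{u_r}\psi\ \ge\sum_ru_r\psi(u_r/2)\ge s_K\psi(s_K\delta_i/2).$$
Multiply by $\ell_i$ and sum over $i$. By (4) the left side becomes $\mu s_K$, so $\sum_i\ell_i\psi(s_K\delta_i/2)\le\mu$. ∎

*Delays.* Suppose agent $i$ answers once every $\delta_i$ time units. By part (a), Theorem III.10 and (17), Asy-G reaches accuracy $\varepsilon\le1/2$ in time $O\big((H(\delta)+\delta_{\max})\log(1/\varepsilon)\big)$. For identical constants this is
$$O\Big(\big(\delta_{\rm rms}\sqrt\kappa+\delta_{\max}\big)\log\frac1\varepsilon\Big),\qquad\delta_{\rm rms}^2=\frac1n\sum_i\delta_i^2.$$
The synchronous accelerated method has $\delta_{\max}\sqrt\kappa$ in place of the bracket, which can be larger by a factor of order $\sqrt n$.

Conversely, by time $\theta\ge\delta_{\max}$ we have $N_i+1\le2\theta/\delta_i$, so part (b) gives $s_K\le4\lambda(\delta)\theta$. By Theorem III.13, when all $\ell_i\ge\mu$ and $\varepsilon$ is small, every gradient method needs time $\Omega(H(\delta)\log(1/\varepsilon))$. For identical constants, this holds even with unlimited local computation.

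*Budgets.* Suppose agent $i$ can afford $N_i\ge1$ gradients after step $0$. Schedule it at the times $r/(N_i+1)$ for $r=1,\dots,N_i$. With $\delta_i=1/(N_i+1)$, part (a) gives $s_K\ge\lambda(\delta)/4$. By part (b), no schedule with these budgets has a clock more than eight times larger.

When all $\ell_i\ge\mu$ and $\varepsilon\le1/16$, it follows that the condition
$$\sum_i\frac{\ell_i}{N_i^2}\le\frac{C\mu}{\log^2(1/\varepsilon)}$$
is sufficient for accuracy $\varepsilon$ on some fixed schedule with one universal constant $C$, and necessary with another. For two agents this recovers the separate budgets of order $\sqrt{\ell_i/\mu}\,\log(1/\varepsilon)$ from [14]. For many agents it shows that those budgets cannot all be met within a constant factor independent of $n$.

## V. Concluding Remarks

We have determined the exact worst-case error of every asynchronous schedule when local computation is unrestricted. We have also given a method that attains the optimal exponent, up to a universal factor, from single outdated gradients and without knowing the schedule. Two questions remain open here. One is the exact value of $R_{\rm grad}$, and more generally the exact error with a prescribed finite number of local gradient steps. The other is the corresponding formula for concurrent computations on a sparse graph, where the steps are only partially ordered.

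## References

[1] F. Mansoori and E. Wei, "FlexPD: A flexible framework of first-order primal-dual algorithms for distributed optimization," arXiv:1912.07526, 2019.

[2] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[3] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," *NeurIPS*, 2020.

[4] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!" *ICML*, 2022.

[5] Z. Wang and Y. Wang, "Local updates in distributed optimization: Provable acceleration and topology effects," arXiv:2601.03442, 2026.

[6] M. Gürbüzbalaban, A. Ozdaglar, and P. Parrilo, "On the convergence rate of incremental aggregated gradient algorithms," *SIAM J. Optim.*, 2017.

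[7] N. D. Vanli, M. Gürbüzbalaban, and A. Ozdaglar, "Global convergence rate of proximal incremental aggregated gradient methods," *SIAM J. Optim.*, 2018.

[8] K. Mishchenko, F. Iutzeler, J. Malick, and M.-R. Amini, "A delay-tolerant proximal-gradient algorithm for distributed learning," *ICML*, 2018.

[9] X. Wu, S. Magnússon, H. R. Feyzmahdavian, and M. Johansson, "Delay-adaptive step-sizes for asynchronous learning," *ICML*, 2022.

[10] A. Nabli and E. Oyallon, "DADAO: Decoupled accelerated decentralized asynchronous optimization," *ICML*, 2023.

[11] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," *ALT*, 2020.

[12] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," *NeurIPS*, 2018.

[13] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

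[14] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," *Comput. Optim. Appl.*, 2022.

[15] D. Kim and J. Fessler, "Optimized first-order methods for smooth convex minimization," *Math. Program.*, 2016.

[16] Y. Drori, "The exact information-based complexity of smooth convex minimization," *J. Complexity*, 2017.

[17] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, 2022.

[18] A. Taylor and Y. Drori, "An optimal gradient method for smooth strongly convex minimization," *Math. Program.*, 2023.

[19] U. Jang, S. Das Gupta, and E. Ryu, "Computer-assisted design of accelerated composite optimization methods: OptISTA," arXiv:2305.15704, 2023.

[20] Y. Drori and A. Taylor, "Efficient first-order methods for convex minimization: A constructive approach," *Math. Program.*, 2020.

[21] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

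[22] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[23] S. Bubeck, Y. T. Lee, and M. Singh, "A geometric alternative to Nesterov's accelerated gradient descent," arXiv:1506.08187, 2015.

[24] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. SIAM, 2001.

[25] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Automat. Control*, 2017.
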